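# Worst-case scenarios for storage loading with payload constraints: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a stack of $n\ge 2$ items in a fixed order, where each weight lies in a given non-negative interval and each item should carry at most $a>0$ times its own weight. Goerigk, Knust and Le showed that the maximum total payload violation can be found by evaluating $\mathcal O(n^{2\delta-1})$ scenarios, where $\delta=\min\{\lceil a\rceil,\lfloor n/2\rfloor\}$. We prove this by counting the negative coefficients of one linear function. The argument needs no lemmas and improves the bound to $n^\delta$.

*Keywords:* storage loading; payload restrictions; robust optimization; interval uncertainty

## 1. Introduction

When containers are stacked in a terminal or on a ship, the load resting on each of them has to be limited, although their exact weights may be unknown at the planning stage. Stacking problems are surveyed in [8], the complexity of loading problems is studied in [4], and the trade-off between robustness and cost is considered in [5].

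Goerigk, Knust and Le [6] measure the quality of a stack by its total payload violation in the worst case. Their main structural result [6, Theorem 3] concerns a fixed stack of $n\ge2$ items with interval weights and a payload parameter $a>0$. It states that the worst case can be found by evaluating $\mathcal O(n^{2\delta-1})$ scenarios, where $\delta=\min\{\lceil a\rceil,\lfloor n/2\rfloor\}$. Each of these scenarios prescribes the lower or the upper weight for every level, regardless of the item stored there. This is the basis of their compact model for strict robustness.

The proof in [6] is the only one we know of. It first uses convexity to pass to extreme weights, and describes these by "breaks" and "anti-breaks" between light and heavy items. It then normalizes an optimal scenario so that the payload limit is reached at every break, removes surplus breaks by repeated exchanges, and counts the remaining alternating sequences.

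In this paper, we replace the convexity, normalization and exchange steps by one observation: the sum of the excess loads over a fixed set of levels is a linear function with at most $\lceil a\rceil$ negative coefficients. This bounds the number of light items directly and gives at most $n^\delta$ scenarios of the same level-wise kind.

Treating a sum of maxima through its linear pieces is a standard technique. See Bienstock and Özbay [3], Gorissen and den Hertog [7, Sections 2 and 3.1.2], and, for approximations, [2]. The pieces also occur in the integer program (17)–(20) of [6], and the exchange step of [6] already compares $a$ with the number of violations below a level. Our contribution is to obtain the whole theorem from the signs of the coefficients of a single piece.

Section 2 fixes the notation, Section 3 contains the proof, and Section 4 concludes. Two by-products, which the proof does not use, are placed in the appendices. Appendix A shows that no shorter list of lower/upper patterns works for all interval bounds. Appendix B computes a worst case with $\mathcal O(n^2)$ arithmetic operations, whatever the value of $a$.

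## 2. Problem formulation

We use the model of [6]. Since the result concerns each stack separately, we fix one stack and write $n$ for its number of items, which is $|I(q)|$ in the notation of [6]. As there, we assume $n\ge2$.

### 2.1. Payload violation

The levels $L=\{1,\dots,n\}$ are numbered from the bottom, and $w_l\ge 0$ is the weight of the item at level $l$. Given a payload parameter $a>0$, the excess load at level $l$ and the total payload violation are

$$e_l(w)=\sum_{h>l}w_h-aw_l,\qquad v(w)=\sum_{l\in L}\max\{e_l(w),0\}.$$

### 2.2. Uncertainties

Given bounds $0\le\underline w_l\le\overline w_l$, a *scenario* is an element of

$$\mathcal U=[\underline w_1,\overline w_1]\times\dots\times[\underline w_n,\overline w_n].$$

The task is to maximize $v$ over $\mathcal U$. We call a level *light* if it is assigned its lower bound, and *heavy* if it is assigned its upper bound. For $T\subseteq\{2,\dots,n-1\}$, let $w^T$ be the scenario in which the levels in $\{1\}\cup T$ are light and all others are heavy.

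## 3. Worst-case scenarios

**Theorem 1.** *For all $n\ge2$, $a>0$ and bounds $0\le\underline w_l\le\overline w_l$, the maximum of $v$ over $\mathcal U$ is attained at a scenario $w^T$ with $T\subseteq\{2,\dots,n-1\}$ and $|T|\le\lceil a\rceil$. There are at most $n^\delta$ such sets $T$, where $\delta=\min\{\lceil a\rceil,\lfloor n/2\rfloor\}$.*

**Proof:** Take any $w\in\mathcal U$ and let $S=\{l\in L: e_l(w)>0\}$. The linear function $g_S=\sum_{l\in S}e_l$ satisfies $g_S\le v$ everywhere, with equality at $w$. The coefficient of the weight at level $h$ in $g_S$ is

$$c_h=|\{l\in S:l<h\}|-\begin{cases}a,&\text{if }h\in S,\\ 0,&\text{otherwise.}\end{cases}\tag{1}$$

Thus $c_h$ is negative only if $h$ is one of the $\lceil a\rceil$ lowest levels of $S$. Moreover, $c_1\le0$, and $c_n\ge0$ because $n\notin S$. Hence $T=\{h: 1<h<n,\ c_h<0\}$ has at most $\lceil a\rceil$ elements, and $w^T$ maximizes $g_S$ over $\mathcal U$ term by term. The first claim follows from

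$$v(w)=g_S(w)\le g_S(w^T)\le v(w^T).$$

There are at most $n^{\lceil a\rceil}$ sets $T$, since each can be written as a list of $\lceil a\rceil$ levels, padded with 1's. There are also at most $2^{n-2}\le n^{\lfloor n/2\rfloor}$ of them. The last inequality is immediate for $n=2,3$, and follows from $2^{n-2}\le4^{\lfloor n/2\rfloor}$ for $n\ge4$. □

Since $\delta\ge1$, we have $n^\delta\le n^{2\delta-1}$, so Theorem 1 implies [6, Theorem 3]. The list of sets $T$ depends only on $n$ and $a$. The proof also applies in the degenerate case $a=0$, where it gives a single scenario.

**Remark.** The proof in [6] additionally provides, for $a>0$, a worst case with a light bottom, a heavy top and at most $\delta$ breaks, where a *break* is a light level directly below a heavy one. This can also be read off from (1). Start with a maximizer $w$. If $S=\emptyset$, then $w^T=w^\emptyset$ has one break. Otherwise, $c_{\min S}=-a<0$, and all levels below $\min S$ have coefficient zero, so they can be made light without changing $g_S(w^T)$. Every break is then at one of the at most $\lceil a\rceil$ levels with $c_h<0$. There are also at most $\lfloor n/2\rfloor$ breaks, because their light/heavy pairs are disjoint.

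## 4. Conclusions

For a fixed stack with interval weights, there is a worst case in which at most $\lceil a\rceil$ items above the bottom one are light and the remaining ones above it are heavy. This follows from the signs in (1) and proves the scenario bound of [6], with the exponent $2\delta-1$ lowered to $\delta$.

The argument uses that the weights can be chosen independently and that the order of the items is fixed. It does not cover budgeted uncertainty, or the adjustable model of [6] in which a stack is reordered once the weights are known.

## Appendix A. Minimality of the scenario list

A *pattern* is a set $P\subseteq L$. It represents the scenario in which the levels in $P$ are light and all others are heavy. With $k=\lceil a\rceil$, Theorem 1 uses $N=\sum_{j=0}^{k}\binom{n-2}{j}$ patterns.

**Proposition 2.** *Fix $n\ge2$ and $a>0$. If a family of patterns contains a worst-case pattern for every choice of non-negative interval bounds, then it has at least $N$ members.*

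**Proof:** Consider the sets $S\subseteq\{1,\dots,n-1\}$ for which either $1\in S$ and $|S|\le k$, or $1\notin S$ and $|S|=k$. There are $\sum_{j=0}^{k-1}\binom{n-2}{j}+\binom{n-2}{k}=N$ of them.

Given such a set, define positive weights from the top down. Put $w_n=1$. For $l<n$ and $W_l=\sum_{h>l}w_h$, put $w_l=W_l/(2a)$ if $l\in S$, and $w_l=2W_l/a$ otherwise. Then $e_l(w)>0$ for $l\in S$ and $e_l(w)<0$ for $l\notin S$. Choose intervals of positive length around these weights, small enough that all weights stay positive and all these signs persist. Then $v=g_S$ on $\mathcal U$.

By (1), we have $c_h\le k-1-a<0$ for $h\in S$, and $c_h>0$ for all other $h>\min S$. Every worst-case pattern $P$ therefore satisfies

$$P\cap\{\min S,\dots,n\}=S.$$

If $|S|=k$, then $S$ consists of the $k$ highest levels of $P$. If $|S|<k$, then $1\in S$ and $S=P$. In both cases, $S$ consists of the $\min\{k,|P|\}$ highest levels of $P$. Hence different sets $S$ require different patterns. □

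## Appendix B. Computing a worst case without enumeration

Enumerating the scenarios takes polynomial time for fixed $a$, as noted in [6]. Formula (1) also yields a dynamic program whose operation count does not depend on $a$. For dynamic programs that solve related worst-case problems, see [1, 3].

**Proposition 3.** *For a fixed stack with interval weights and any $a>0$, a maximizer of $v$ over $\mathcal U$ can be computed with $\mathcal O(n^2)$ arithmetic operations and comparisons.*

**Proof:** Let $\varphi_h(c)=\max\{c\,\underline w_h,c\,\overline w_h\}$, and write $c_h(S)$ for the coefficient (1) of an arbitrary set $S\subseteq L$. Since $v=\max_{S\subseteq L}g_S$, exchanging the two maxima gives

$$\max_{w\in\mathcal U}v(w)=\max_{S\subseteq L}\sum_{h\in L}\varphi_h(c_h(S)).\tag{B.1}$$

Term $h$ depends only on whether $h\in S$ and on the number $j$ of elements of $S$ below $h$. Let $F_h(j)$ be the largest possible sum of the terms $h,\dots,n$, given $j$. Then $F_{n+1}\equiv0$ and

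$$F_h(j)=\max\{\varphi_h(j)+F_{h+1}(j),\ \varphi_h(j-a)+F_{h+1}(j+1)\}\qquad(0\le j<h\le n).$$

There are $\mathcal O(n^2)$ entries, each computed with a constant number of operations, and (B.1) equals $F_1(0)$. Backtracking gives an optimal set $S$. Making the levels with $c_h(S)<0$ light and all others heavy gives a scenario $w$ with $v(w)\ge g_S(w)=F_1(0)$, which is therefore a worst case. □
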